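# The Largest Cone for the Generalized Bender Constraint Qualification on a Closed Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Pareto problems in $\mathbb R^n$ with a set constraint $Q$ and equality constraints that are continuous near the solution and differentiable at it. Giorgi, Jiménez and Novo showed that the cone of quasi-interior directions satisfies their generalized Bender constraint qualification whenever the equality constraints have independent gradients. We define a larger cone with this property and prove that, for closed $Q$, it is the largest one. This characterizes the convex cones with nonempty interior for which the minimum principle holds on a closed set. For compact sets and $n\ge2$, the new cone is reached by a hierarchy of $\omega_1$ Borel constructions, and no Borel construction attains it. For $n\ge3$ it can be any coanalytic cone. Finally, for convex cones with nonempty interior, we find all the ways in which the validity of the principle can depend on the numbers of differentiable objectives and of equality constraints.

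**AMS Subject Classification:** 90C29, 90C46, 54H05

**Key Words:** Pareto problems, minimum principle, constraint qualification, tangent cone, coanalytic set

## 1. Introduction

In a minimum principle, the set constraint $Q$ is represented by a convex cone $P$, and a larger $P$ gives a stronger conclusion. Without equality constraints, any convex subcone of the Bouligand tangent cone can be used. With equality constraints this is false, and one has to ask which cones remain available.

Bazaraa and Goode [1] used the interior tangent cone $IT$, and Giorgi and Guerraggio [7] the larger cone $IT_s$ of quasi-interior directions. Other choices are the linearizations of Canon, Cullum and Polak [6] and the tents of Boltyanskii [3]. Bressan [4] showed that the Clarke cone cannot replace a tent in the underlying intersection theorem. Equality constraints that are differentiable only at the solution were treated by Halkin [11] and by Jiménez and Novo [13].

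For such constraints, Giorgi, Jiménez and Novo [8] isolated the inclusion that makes the proof work, the generalized Bender constraint qualification (GBCQ). They showed that $IT$ and $IT_s$ satisfy it automatically. We determine how far this can be improved. The weakest constraint qualifications of Gould and Tolle [9] and, for several objectives, of Haeser and Ramos [10] do not answer this question, because they fix the constraints. Here only $Q$ is fixed.

Section 2 contains the notation and the quoted results. In Section 3, we find the largest cone for closed $Q$. We deduce a criterion for the minimum principle that is sufficient for every $Q$, and necessary when $Q$ is closed and lies in the span of $P$. In Section 4, we prove a lower bound: for $n\ge2$, no Borel condition on compact sets characterizes the principle, and every Borel cone construction satisfying (GBCQ) automatically can be strictly improved. In Section 5, we fix the numbers of objectives and equality constraints and classify the possible behaviours when $P$ has nonempty interior.

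## 2. Notations and Preliminaries

The reference point is the origin, and $0\in Q\subset\mathbb R^n$. We write $\operatorname{ri}P$ and $\operatorname{lin}P$ for the relative interior and the linear span. For $v\ne0$ and $j\ge1$, let
$$V_j(v)=\Big\{x:\ 0<\|x\|<\tfrac1j,\ \ \Big\|\tfrac{x}{\|x\|}-\tfrac{v}{\|v\|}\Big\|<\tfrac1j\Big\}.$$
These sets are open and convex, and they decrease with $j$.

**Definition 2.1.** Let $v\neq0$.

(a) $v$ belongs to the Bouligand cone $T(Q)$ if $Q$ meets every $V_j(v)$. Also $0\in T(Q)$.

(b) $v\in IT(Q)$ if $Q$ contains some $V_j(v)$.

(c) $v\in IT_s(Q)$ if there are $\delta>0$ and $t_i\to0^+$ such that $t_iu\in Q$ for all $i$ and all $u$ with $\|u-v\|<\delta$.

We leave the zero vector out of $IT$ and $IT_s$. Consider the problem
$$\text{(MP)}\qquad \operatorname{Min}\{f(x):\ g(x)\le0,\ h(x)=0,\ x\in Q\},$$
where $f,g,h$ take values in $\mathbb R^p,\mathbb R^m,\mathbb R^r$, with $p\ge1$ and $m,r\ge0$. All three vanish at $0$; inactive constraints that are continuous at $0$ can be discarded. We call $0$ a *solution* if it is a local weak Pareto minimum, that is, if no feasible $x$ near $0$ has $f_i(x)<0$ for all $i$.

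As in [8], we always assume the following.

- The Hadamard derivatives $df_i(v)=\lim_{(t,u)\to(0^+,v)}f_i(tu)/t$ and $dg_j(v)$ exist and are convex in $v$.
- The map $h$ is continuous near $0$ and Fréchet differentiable at $0$.

We put $A=\nabla h(0)$ and $H=h^{-1}(0)$. The condition of [8] on a set $P$ is
$$\text{(GBCQ)}\qquad \operatorname{Ker}A\cap P\subset T(H\cap Q).$$

**Definition 2.2.** (a) A set $P$ satisfies (GBCQ) *automatically* if it satisfies it for every $r$ and every $h$ with surjective $A$.

(b) Let $P\ni0$ be a convex cone. *Multipliers* are vectors $(\lambda,\mu,\nu)\ne0$ with $(\lambda,\mu)\ge0$ and
$$\sum_i\lambda_i\,df_i(v)+\sum_j\mu_j\,dg_j(v)+\langle\nu,Av\rangle\ge0\qquad\forall v\in P.\tag{2.1}$$
The *minimum principle holds for $(Q,P)$* if multipliers exist for every problem (MP) of which $0$ is a solution.

By the sum rule of convex analysis, (2.1) is equivalent to the inclusion (4.1) of [8].

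**Lemma 2.3.** *(i) Multipliers fail to exist if and only if $A(\operatorname{lin}P)=\mathbb R^r$ and some $v\in\operatorname{ri}P$ satisfies*
$$Av=0,\qquad df_i(v)<0\ \ \forall i,\qquad dg_j(v)<0\ \ \forall j.\tag{2.2}$$
*(ii) If $0$ is a solution, no $v\in T(H\cap Q)$ satisfies (2.2).*

*Proof.* (i) Assume the two conditions. Evaluating (2.1) at $v$ gives $(\lambda,\mu)=0$. Then $\langle\nu,A\,\cdot\rangle$ is nonnegative on $P$ and vanishes at a relative interior point. So it vanishes on $\operatorname{lin}P$, and $\nu=0$.

Conversely, if $A(\operatorname{lin}P)\ne\mathbb R^r$, take $(\lambda,\mu)=0$ and $\nu\neq0$ orthogonal to this subspace. If no $v\in\operatorname{ri}P$ satisfies (2.2), the convex set
$$\{(a,b,Av):\ v\in\operatorname{ri}P,\ a>df(v),\ b>dg(v)\}$$
omits the origin. A nonzero linear functional that is nonnegative on it gives multipliers.

(ii) Otherwise, points $t_qu_q\in H\cap Q$ with $t_q\to0^+$ and $u_q\to v$ would eventually satisfy $f<0$ and $g<0$. □

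We use the following known results. A *continuum* means here a compact connected metric space with more than one point.

**(T1)** [5] Let $D\subset\mathbb R^r$ be a closed ball and $F:[0,\tau]\times D\to D$ continuous. Then $\{(t,y):F(t,y)=y\}$ contains a continuum meeting both $t=0$ and $t=\tau$.

**(T2)** [16, Chapter V] Each point $z$ of a continuum $K$ lies in arbitrarily small subcontinua. If $W$ is a component of $K\setminus\{z\}$, then $W\cup\{z\}$ is a continuum.

**(T3)** [12, Proposition 2B.1] The complement of an arc in $S^d$ has zero reduced homology.

**(T4)** [12, Corollary 4.73, with universal coefficients] If $(X,Y)$ is a CW pair with $H_*(X,Y;\mathbb Z)=0$, every continuous map $Y\to S^q$ extends to $X$. For $q=0$ this holds because each component of $X$ contains exactly one component of $Y$.

A subset of a Polish space is *analytic* if it is a continuous image of a Borel set, and *coanalytic* if its complement is analytic. A *tree* is a set of finite sequences of natural numbers that is closed under initial segments. Trees form a Polish space in the product topology. A tree is *well-founded* if it has no infinite branch.

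**(D1)** [14, Theorem 27.1] The set of well-founded trees is not analytic.

**(D2)** [14, Theorem 31.1] An analytic well-founded relation on a Polish space has countable rank.

## 3. The Largest Cone and the Minimum Principle

The next definition adapts the topological notion of an end to a prescribed direction.

**Definition 3.1.** Let $L$ be a linear subspace and $v\in L\setminus\{0\}$. A *channel* in the direction $v$ is a decreasing sequence of nonempty connected sets
$$W_j\subset (V_j(v)\cap L)\setminus Q,\qquad j\ge1.$$
The cone $IT_c(Q;L)$ consists of the $v\in L\setminus\{0\}$ for which there is no channel. We write $IT_c(Q)=IT_c(Q;\mathbb R^n)$.

**Proposition 3.2.** *For every $Q$, we have $IT(Q)\subset IT_s(Q)\subset IT_c(Q)$.*

*Proof.* The first inclusion is clear. Let $v\in IT_s(Q)$ be a unit vector, and take $1/j<\delta$. No point of $V_j(v)\setminus Q$ has norm $t_i$. Hence every connected subset of $V_j(v)\setminus Q$ is bounded away from $0$, and it cannot be a term of a channel. □

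**Lemma 3.3.** *Let $Q$ be closed and $v\in L$ a unit vector. Then $v\notin IT_c(Q;L)$ if and only if there are $p_i\in L\setminus\{0\}$ with*
$$p_i\to0,\qquad p_i/\|p_i\|\to v,\qquad [p_i,p_{i+1}]\cap Q=\emptyset\ \ \forall i.\tag{3.1}$$

*Proof.* Given a channel, choose $x_j\in W_j$. The points $x_j,x_{j+1}$ lie in one component of $(V_j(v)\cap L)\setminus Q$, which is open in $L$. Join them there by a polygon, and list all the vertices in order. Conversely, given (3.1), each convex set $V_j(v)$ contains a tail of the polygonal line. These tails give a channel. □

**Proposition 3.4.** *Let $Q$ be arbitrary and $A(L)=\mathbb R^r$. Then*
$$\operatorname{Ker}A\cap IT_c(Q;L)\subset T(H\cap Q).$$

*Proof.* Let $0\ne v\in L\cap\operatorname{Ker}A$. Let $R:\mathbb R^r\to L$ be a linear right inverse of $A$, and $D$ the closed unit ball of $\mathbb R^r$. Put
$$F(t,y)=y-\frac{h(t(v+Ry))}{t}\quad(t>0),\qquad F(0,y)=0.$$
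By differentiability, $F(t,\cdot)\to0$ uniformly on $D$. So, for small $\tau$, $F$ is continuous from $[0,\tau]\times D$ to $D$.

Let $C_0$ be the image under $(t,y)\mapsto t(v+Ry)$ of the continuum given by (T1). Since $v+Ry$ never vanishes, $C_0$ is a continuum, and $0\in C_0\subset H\cap L$. When a nonzero point of $C_0$ tends to $0$, we have $t\to0$ and $y=F(t,y)\to0$. Thus each $V_j(v)$ contains all sufficiently small nonzero points of $C_0$.

We apply (T2) inductively. Choose a continuum $K_j$ with
$$0\in K_j\subset C_{j-1},\qquad K_j\setminus\{0\}\subset V_j(v).$$
Let $W_j$ be a component of $K_j\setminus\{0\}$, and put $C_j=W_j\cup\{0\}$. The sets $W_j\subset H\cap L\cap V_j(v)$ are connected and decreasing.

If $v\notin T(H\cap Q)$, then $W_j\cap Q=\emptyset$ from some index $j_0$ on. Hence $(W_{\max(j,j_0)})_j$ is a channel, and $v\notin IT_c(Q;L)$. □

For the converse we have to turn a channel into an equality constraint. A channel may be knotted and may move back and forth radially, so it need not contain the graph of a function.

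**Proposition 3.5.** *Let $Q\subset\mathbb R^d$ be closed, and let $v\notin IT_c(Q)$ be a unit vector. There is a continuous $h:\mathbb R^d\to\mathbb R^{d-1}$, vanishing and differentiable at $0$, such that $\operatorname{Ker}A=\mathbb Rv$ and $\langle v,x\rangle\le0$ for all $x\in H\cap Q$ near $0$.*

*Proof.* If $d=1$, Lemma 3.3 shows that $Q$ misses an interval $(0,\varepsilon)v$, and no equation is needed. Let $d\ge2$, and use orthogonal coordinates $x=(t,y)$ with $v=(1,0)$.

*Step 1: the zero set.* Take points as in (3.1), all in $V_1(v)$. Their polygonal line, together with $0$ and $[p_1,v]$, is the image of a path from $0$ to $v$. So it contains an arc $\Gamma$ from $0$ to $v$. Apart from its endpoints, $\Gamma$ lies in $\{0<t<1\}$. Near the origin it meets $Q$ only at $0$ and satisfies $\|y\|=o(t)$. Put
$$\Sigma=\Gamma\cup\{(t,0):\ t\le0\text{ or }t\ge1\}.$$
Then $\Sigma\cup\{\infty\}$ is a simple closed curve in $S^d$.

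Choose a continuous function $\rho:\mathbb R\to[0,\infty)$ that vanishes outside $(0,2)$ and is smooth and positive on $(0,2)$, with
$$\rho(t)=o(t)\ \ (t\to0),\qquad \|y\|<\rho(t)\ \text{ on }\Gamma\setminus\{0\}.$$

*Step 2: an extension.* Let
$$X=\mathbb R^d\setminus\Sigma,\qquad Y=\{y\ne0,\ \|y\|\ge\rho(t)\},\qquad N=\{-2<t<-1\}.$$
The set $Y$ is a smooth submanifold with boundary and is closed in $X$, so $(X,Y)$ can be triangulated.

The set $X\cup N$ is the complement of an arc in $S^d$, and $N$ is contractible. By (T3) and the Mayer-Vietoris sequence, the inclusion $X\cap N\to X$ is a homology isomorphism. Moreover,
$$X\cap N=(-2,-1)\times(\mathbb R^{d-1}\setminus\{0\})\subset Y.$$
This last inclusion is a homotopy equivalence, because $y/\|y\|$ is a homotopy equivalence from either set to $S^{d-2}$. Therefore $H_*(X,Y;\mathbb Z)=0$. By (T4), the map $y/\|y\|$ on $Y$ extends to a continuous $\varphi:X\to S^{d-2}$.

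*Step 3: the constraint.* Define $h(x)=\operatorname{dist}(x,\Sigma)\varphi(x)$ on $X$, and $h=0$ on $\Sigma$. Then $h$ is continuous and $H=\Sigma$, so the assertion about $H\cap Q$ holds.

For each $t$, the set $\Sigma$ contains a point $(t,y')$ with $\|y'\|\le\rho(t)$. Hence $\operatorname{dist}(x,\Sigma)\le\|y\|+\rho(t)$. A point of $\Sigma$ nearest to $x$ has norm at most $2\|x\|$, so its second coordinate is $o(\|x\|)$. Consequently,
$$\operatorname{dist}(x,\Sigma)=\|y\|+o(\|x\|).$$
On $Y$ this gives $h(x)=y+o(\|x\|)$. Outside $Y$ we have $\|y\|\le\rho(t)$, so $\|h(x)-y\|\le3\rho(t)$. Thus $h$ is differentiable at $0$, with $A(t,y)=y$. □

**Theorem 3.6.** *For every $Q$, the cone $IT_c(Q)\cup\{0\}$ satisfies (GBCQ) automatically. If $Q$ is closed, this cone contains every set that does so.*

*Proof.* The first assertion is Proposition 3.4 with $L=\mathbb R^n$. If $0\ne v\notin IT_c(Q)$, Proposition 3.5 gives $h$ with surjective $A$ and $v\in\operatorname{Ker}A\setminus T(H\cap Q)$. □

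**Theorem 3.7.** *Let $P$ be a convex cone, $L=\operatorname{lin}P$ and $d=\dim L\ge1$. Consider the statements:*

*(i) $\operatorname{ri}P\setminus\{0\}\subset IT_c(Q;L)$.*

*(ii) The minimum principle holds for $(Q,P)$.*

*(iii) It holds for the problems with one linear objective, no inequality constraints and $d-1$ equality constraints.*

*Then (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). The three are equivalent if $Q$ is closed and $Q\subset L$, in particular if $Q$ is closed and $\operatorname{int}P\ne\emptyset$.*

*Proof.* Assume (i), and take a problem without multipliers. By Proposition 3.4, the vector $v$ of Lemma 2.3(i) belongs to $T(H\cap Q)$. By Lemma 2.3(ii), $0$ is not a solution. This proves (ii), which contains (iii).

Now let $Q\subset L$ be closed, and let a unit vector $v\in\operatorname{ri}P$ violate (i). Apply Proposition 3.5 in $L$, and compose $h$ with the orthogonal projection onto $L$. For $f=-\langle v,\cdot\rangle$ the origin is a solution, and by Lemma 2.3(i) there are no multipliers. □

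**Remark 3.8.** Condition (i) covers the three approaches compared in [8]. For $IT$ and $IT_s$, assumed convex, use Proposition 3.2. If $Q$ is convex and $P=\operatorname{cone}Q$, or if $P$ is a linearization of the first kind [6], then each nonzero $v\in\operatorname{ri}P$ satisfies $V_j(v)\cap L\subset Q$ for large $j$.

**Example 3.9.** Thierfelder's set [8, Example 2.10] is
$$Q=\{0\}\cup\{x\in\mathbb R^2_+:\ x_1+x_2=2^{-i}\text{ for some integer }i\ge0\}.$$
Here $IT_s(Q)=\emptyset$. The Clarke cone and the cone of attainable directions equal $\{0\}$, and hence so does every tent. However, if $v$ lies in the open quadrant and $j$ is large, every connected subset of $V_j(v)\setminus Q$ is bounded away from $0$. So the minimum principle holds with the whole Bouligand cone $P=\mathbb R^2_+$.

## 4. Lower Bounds on the Complexity of the Largest Cone

The cones of Definition 2.1 are always Borel sets. We show that an optimal cone cannot be so simple. Coding trees by corridors is a classical device in the study of accessible points; see Urysohn [17], Mazurkiewicz [15] and the survey [2]. The results of Section 3 allow us to apply it to multiplier rules.

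Let $n\ge2$, and let $\mathcal K$ be the space of compact subsets of $\mathbb R^n$ containing $0$, with the Hausdorff metric.

**Lemma 4.1.** *There is a Borel map $\Theta\mapsto Q_\Theta$ from trees to $\mathcal K$, with $T(Q_\Theta)=\mathbb R^n$, such that:*

*(i) If $\Theta$ is well-founded, then $IT_c(Q_\Theta)=\mathbb R^n\setminus\{0\}$.*

*(ii) Otherwise, there is $c$ such that $Q_\Theta$ misses $\{x_1>0,\ x_2=cx_1^2\}$.*

*Proof.* Choose nonempty open intervals $I_s$, indexed by finite sequences, such that $I_\emptyset=(0,1)$ and the intervals of the immediate extensions of $s$ are disjoint and have their closures in $I_s$. Write $|s|$ for the length of $s$, and put
$$U_s=\Big\{x:\ x_1>\frac1{|s|+1},\ \ \frac{x_2}{x_1^2}\in I_s\Big\},\qquad Q_\Theta=\{\|x\|\le1\}\setminus\bigcup_{s\in\Theta}U_s.$$
Every $v$ with $v_2\neq0$ lies in $IT(Q_\Theta)$, so $T(Q_\Theta)=\mathbb R^n$. For open $O$, compactness shows that $\{\Theta:Q_\Theta\subset O\}$ is open. The classes $\{Q:Q\subset O\}$ generate the Borel sets of $\mathcal K$, so the map is Borel.

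(i) Suppose that $(W_j)$ is a channel in some direction. A point of $W_j$ has $x_1<1/j$, so it lies in some $U_s$ with $s\in\Theta$ and $|s|\ge j$. Thus $x_2/x_1^2$ maps $W_j$ into the union of the disjoint open intervals $I_s$ with $s\in\Theta$ and $|s|=j$. By connectedness the image lies in a single $I_{s_j}$. Since the $W_j$ decrease, the $s_j$ form an infinite branch of $\Theta$.

(ii) Take $c$ in the intersection of the intervals along an infinite branch. □

Let $\mathcal G$ be the class of $Q\in\mathcal K$ such that the minimum principle holds for $(Q,\mathbb R^n)$.

**Theorem 4.2.** *Let $n\ge2$. The class $\mathcal G$ is coanalytic and not analytic. Moreover, every analytic subset of $\mathcal K$ containing $\mathcal G$ contains a set $Q$, with $T(Q)=\mathbb R^n$, for which the principle with $P=\mathbb R^n$ fails for a linear objective and one quadratic equality constraint.*

*Proof.* By Theorem 3.7 and Lemma 3.3, $Q\notin\mathcal G$ exactly when some unit vector $v$ and some sequence $(p_i)$ satisfy (3.1). This condition is Borel in $(Q,v,(p_i))$, so $\mathcal G$ is coanalytic.

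Let $\mathcal A\supset\mathcal G$ be analytic. Then $\{\Theta:Q_\Theta\in\mathcal A\}$ is analytic and contains all well-founded trees. By (D1) it contains some other tree. For this tree and the corresponding $c$, the origin minimizes $-x_1$ on $Q_\Theta\cap\{x_2-cx_1^2=0\}$. Lemma 2.3(i), with $v=e_1$, shows that there are no multipliers. □

Without equality constraints, the principle for $(Q,\mathbb R^n)$ holds exactly when $T(Q)=\mathbb R^n$, which is a Borel condition. Sufficiency follows from Lemma 2.3. For necessity, given a unit vector $v\notin T(Q)$, take $f(x)=(1-\varepsilon)\|x\|-\langle v,x\rangle$ with small $\varepsilon>0$. So a single equality constraint causes the jump in complexity.

Next we locate the cones of [8] inside $IT_c$. Give a component $W$ of $V_j(v)\setminus Q$ the rank $\infty$ if it starts an infinite decreasing sequence of components of the successive sets $V_i(v)\setminus Q$, $i\ge j$. Otherwise define an ordinal recursively by
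$$\operatorname{rk}_jW=\sup\{\operatorname{rk}_{j+1}W'+1:\ W'\subset W\text{ is a component of }V_{j+1}(v)\setminus Q\}.$$

**Definition 4.3.** For a countable ordinal $\alpha$, let $IT^\alpha(Q)$ be the set of $v\ne0$ such that, for some $j$, all components of $V_j(v)\setminus Q$ have rank less than $\alpha$.

These cones increase with $\alpha$ and lie in $IT_c(Q)$. A component bounded away from $0$ has finite rank, so the proof of Proposition 3.2 gives
$$IT(Q)=IT^0(Q),\qquad IT_s(Q)\subset IT^\omega(Q).$$
We call an assignment $Q\mapsto K(Q)\subset\mathbb R^n$ Borel or analytic if its graph in $\mathcal K\times\mathbb R^n$ is so.

**Theorem 4.4.** *Let $n\ge2$.*

*(i) Each $IT^\alpha$ is Borel, and $IT_c(Q)=\bigcup_{\alpha<\omega_1}IT^\alpha(Q)$ for $Q\in\mathcal K$.*

*(ii) Suppose that $K$ is analytic and that $K(Q)$ satisfies (GBCQ) automatically for every $Q\in\mathcal K$. Then there is one $\alpha<\omega_1$ with $K(Q)\subset IT^\alpha(Q)\cup\{0\}$ for all $Q\in\mathcal K$.*

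*(iii) For every $\alpha<\omega_1$ there is $Q\in\mathcal G$ with $e_1\notin IT^\alpha(Q)$.*

*Proof.* Write $x\sim_jx'$ if $x,x'$ lie in one component of $V_j(v)\setminus Q$. This is an open condition on $(Q,v,x,x')$, since a connecting polygon survives small perturbations.

(i) Each component contains a rational point. So there are countably many components, and all ranks other than $\infty$ are countable. This proves the formula.

The component of $x$ at level $j$ has rank less than $\alpha$ exactly when, for some $\beta<\alpha$, every rational $x'\in V_{j+1}(v)$ with $x'\sim_jx$ has a component of rank less than $\beta$ at level $j+1$. By induction on $\alpha$, this is a Borel condition on $(Q,v,x)$. Quantifying over $j$ and rational $x$ shows that $IT^\alpha$ is Borel.

(ii) Put $(Q,v,j+1,x')\prec(Q,v,j,x)$ when $v\in K(Q)\setminus\{0\}$, $x'\in V_{j+1}(v)$ and $x'\sim_jx$. This relation is analytic. An infinite descending sequence would give a channel, contrary to Theorem 3.6, so the relation is well-founded. For $v\in K(Q)\setminus\{0\}$ and $x\in V_j(v)\setminus Q$, the $\prec$-rank of $(Q,v,j,x)$ is the rank of the component of $x$. By (D2), all these ranks have a common countable bound.

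(iii) By Lemma 4.1(ii) and Theorem 3.6, the Borel set $\{\Theta:e_1\in IT^\alpha(Q_\Theta)\}$ consists of well-founded trees. By (D1) it omits some well-founded $\Theta$, and then $Q_\Theta\in\mathcal G$. □

In (iii), every convex subcone of $IT^\alpha(Q)\cup\{0\}$ lies in a half-space, although the principle holds with $P=\mathbb R^n$. We now show that the largest cone of a single set may also fail to be Borel.

**Theorem 4.5.** *Let $n\ge3$. A cone $K\subset\mathbb R^n\setminus\{0\}$ equals $IT_c(Q)$ for some closed $Q$ if and only if it is coanalytic. In that case $Q$ can be chosen compact and, near each nonzero point, a finite union of polyhedra.*

*Proof.* Necessity follows from Lemma 3.3. Conversely, let $S$ be the analytic set of unit vectors outside $K$. If $S=\emptyset$, take $Q=[-1,1]^n$. Otherwise choose a continuous surjection $\psi:\{0,1,2,\dots\}^{\mathbb N}\to S$. For a finite binary word $s=0^{a_1}1\cdots0^{a_q}1\,0^a$, put
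$$u_s=\psi(a_1,\dots,a_q,0,0,\dots).$$
For each infinite binary word $b$, with initial segments $b|i$, the limit $u_b=\lim_iu_{b|i}$ exists. These limits form exactly $S$.

Choose nonzero points $z_s$ with
$$\|z_s\|<2^{-|s|},\qquad \big\|z_s/\|z_s\|-u_s\big\|<2^{-|s|},$$
so that no four of the points $0,z_s$ are coplanar. For $s\ne\emptyset$, let $E_s$ be the segment from $z_s$ to the point of the parent word. Let $d_s$ be the distance from $E_s$ to the union of $\{0\}$ and the segments that share no endpoint with $E_s$. This union is compact and misses $E_s$, so $d_s>0$.

Take an open convex polytope $O_s\supset E_s$ within distance $3^{-|s|}d_s$ of $E_s$. Two of these polytopes meet only if their segments share an endpoint, and they accumulate only at $0$. Since $d_s\le\operatorname{dist}(0,E_s)$, for all $b$ and $j$ we have
$$O_{b|i}\subset V_j(u_b)\quad\text{for large }i.\tag{4.1}$$
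Let $Q=[-1,1]^n\setminus\bigcup_sO_s$. The points $z_{b|i}$ satisfy (3.1) with $v=u_b$, so $S\cap IT_c(Q)=\emptyset$.

Conversely, let $v\notin IT_c(Q)$ be a unit vector. Take a polygonal line $\Gamma\subset\bigcup_sO_s$ as in (3.1). Let $G_s$ be the union of the $O_{s'}$ for which $s'$ properly extends $s$. The open sets $G_s$ with $|s|=i$ are disjoint and cover a tail of $\Gamma$, so one of them contains a tail. This determines a word $b$ such that every $G_{b|i}$ contains a tail.

For large $i$, the set $G_{b|i}$ does not contain all of $\Gamma$. Among the remaining polytopes, only $O_{b|i}$ meets $G_{b|i}$. Since $\Gamma$ is connected, it meets $O_{b|i}$. Now (4.1) gives $v=u_b\in S$. □

## 5. Fixed Numbers of Objectives and Equality Constraints

In this section $\operatorname{int}P\ne\emptyset$. For $k\ge1$ and $0\le r\le n-1$, let $FJ(k,r)$ mean that the minimum principle for $(Q,P)$ holds for all problems with $k$ objectives Fréchet differentiable at $0$, no inequality constraints and $r$ equality constraints. This covers differentiable problems with $p+m=k$, because a solution remains a solution when the $g_j$ are made objectives. Let $FJ^1(k,r)$ be the same statement with $h$ continuously differentiable, as in the classical rule.

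**Proposition 5.1.** *The following hold for $FJ$, and also for $FJ^1$.*

*(i) $FJ(k+1,r)$ implies $FJ(k,r)$.*

*(ii) $FJ(k,r+1)$ implies $FJ(k+1,r)$, for $r\le n-2$.*

*(iii) $FJ(n-r,r)$ implies $FJ(k,r)$ for all $k$.*

*Proof.* For (i), repeat an objective. For the other parts, take a counterexample to the conclusion, and let $v$ be given by Lemma 2.3(i).

(ii) Rescale $f_{k+1}$ so that the functional $b=\nabla f_{k+1}(0)-\nabla f_k(0)$ vanishes at $v$. If $b$ is not in the row space of $A$, put $\ell=\theta=b$. If $b=\langle\nu,A\,\cdot\rangle$, put $\theta=\langle\nu,h\rangle$, and choose a linear functional $\ell$ outside that row space with $\ell(v)=0$.

Add the constraint $\ell=0$, and replace $f_k,f_{k+1}$ by $\max(f_k,f_{k+1}-\theta)$. This function has derivative $\nabla f_k(0)$ at $0$. Since $\theta$ vanishes on the new feasible set, $0$ is still a solution. The same $v$ shows that $FJ(k,r+1)$ fails.

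(iii) The closed cone $T(H\cap Q)\subset\operatorname{Ker}A$ omits $v$. Choose linear functionals $a_1,\dots,a_{n-r}$, negative at $v$, such that the simplicial cone $\{x\in\operatorname{Ker}A:a_i(x)\le0\ \forall i\}$ meets $T(H\cap Q)$ only at $0$. With these objectives, $0$ is a solution without multipliers. □

Let $\kappa_r$ be the largest $k\le n-r$ for which $FJ(k,r)$ holds, or $0$ if there is none. Define $\kappa^1_r$ likewise from $FJ^1$. By Proposition 5.1, these numbers determine all the statements $FJ$ and $FJ^1$.

Call a sequence in $\{0,\dots,n\}$, indexed by $r=0,\dots,n-1$, a *strict partition* if it decreases strictly until it reaches $0$ and then stays there.

**Theorem 5.2.** *Two sequences $\kappa,\kappa^1$ arise from some pair $(Q,P)$ with $\operatorname{int}P\neq\emptyset$ if and only if both are strict partitions, $\kappa_r\le\kappa_r^1$ for all $r$, and $\kappa_0=\kappa_0^1$. They can then be realized with $Q$ compact and $P=\mathbb R^n$. In addition, $T(Q)=\mathbb R^n$ if $\kappa_0=n$, and $Q$ is semialgebraic if $\kappa=\kappa^1$.*

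*Proof.* Necessity follows from Proposition 5.1 and the definitions.

For sufficiency, let $Z_s$ be the set of vectors with at most $s$ nonzero coordinates. Let $M_s$ be the $s\times n$ Vandermonde matrix $(i^q)$, $0\le q<s$, $1\le i\le n$. Any $s$ of its columns are independent. Put $w(x)=\|x\|^3\sin(\|x\|^{-4})$, with $w(0)=0$, and define
$$Q(\kappa)=\{0\}\cup\bigcup_{j:\ \kappa_j>0}\{x\in Z_{j+\kappa_j}:\ \|M_{j+1}x\|\ge\|x\|^2\},$$
$$O=\{x:\ |M_1x-w(x)|<\|x\|^4\},\qquad Q=Q(\kappa)\cup\big(Q(\kappa^1)\setminus O\big).$$
The set $Q$ is compact and lies in $Q(\kappa^1)$. The last two assertions of the theorem are clear from these formulas.

*Step 1: $FJ(\kappa_r,r)$ holds when $\kappa_r>0$.* Take such a problem without multipliers, and let $s=r+\kappa_r$. The Jacobian of $(f,h)$ at $0$ has $s$ rows, so it has the same image on some $s$-dimensional coordinate subspace $L$ as on $\mathbb R^n$. Hence $A(L)=\mathbb R^r$, and some $v\in L$ satisfies (2.2). Since
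$$\dim(L\cap\operatorname{Ker}A)=s-r>\dim(L\cap\operatorname{Ker}M_{r+1}),$$
we may perturb $v$ so that also $M_{r+1}v\ne0$. Then $V_j(v)\cap L\subset Q(\kappa)$ for large $j$. Proposition 3.4 gives $v\in T(H\cap Q)$, so $0$ is not a solution.

*Step 2: $FJ^1(\kappa_r^1,r)$ holds when $\kappa_r^1>0$.* Choose $L$ and $v$ in the same way, with $s=r+\kappa^1_r$. The implicit function theorem gives a $C^1$ curve in $H\cap L$ leaving $0$ in the direction $v$. Near $0$ it lies in $Q(\kappa^1)$, and it has a Lipschitz parametrization with $\|\gamma(t)\|=t$.

Suppose that $\gamma(t)\in O$ for all small $t>0$, and let $t_q=(\pi/2+q\pi)^{-1/4}$. For large $q$,
$$|M_1\gamma(t_q)-M_1\gamma(t_{q+1})|\ge t_q^3,$$
whereas $t_q-t_{q+1}\le\pi t_q^5$. This contradicts the Lipschitz property. So $\gamma(t)\in Q$ for arbitrarily small $t>0$, and again $v\in T(H\cap Q)$.

*Step 3: one more objective causes failure.* For $FJ^1$, take $k=\kappa^1_r$ and $h=M_r$. For $FJ$ it suffices to consider $r\ge1$; take $k=\kappa_r$ and $h(x)=M_rx-w(x)e_1$. In this second case $H\setminus\{0\}\subset O$, so only $Q(\kappa)$ matters. In both cases $A=M_r$. We may assume $s=r+k<n$, since otherwise $k$ is already maximal.

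For $x\in H$ with $0<\|x\|<1$ and $j<r$, we have $\|M_{j+1}x\|<\|x\|^2$. So near the origin only the pieces with $j\ge r$ contain nonzero feasible points. By strict decrease these pieces lie in $Z_s$, and there are none if $k=0$. Therefore
$$T(H\cap Q)\subset Z_s\cap\operatorname{Ker}M_r.$$

Let $m_1,\dots,m_k$ be the last $k$ rows of $M_s$, and put $m_0=-\sum_{i=1}^km_i$. Since $Z_s\cap\operatorname{Ker}M_s=\{0\}$, there is $c>0$ with
$$\max_{0\le i\le k}m_i(x)\ge2c\|x\|\qquad\forall x\in Z_s\cap\operatorname{Ker}M_r.$$
Choose a unit vector $v\in\operatorname{Ker}M_s$, and take the $k+1$ objectives $f_i=m_i-c\langle v,\cdot\rangle$. Their maximum is positive on $T(H\cap Q)\setminus\{0\}$, so $0$ is a solution. But $v$ satisfies (2.2), so there are no multipliers. □

**Remark 5.3.** There are exactly $2^n$ possible sequences $\kappa$, and $2^{n-1}$ of them occur with $P\subset T(Q)$. For $n\ge2$, take $\kappa=(n,0,\dots,0)$ and $\kappa^1=(n,n-1,\dots,1)$. On the resulting set, the classical rule holds with the whole Bouligand cone for any numbers of objectives and constraints. Under the weaker differentiability assumptions of [8], it fails with one objective and one equality constraint.
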